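# Minimax True Regret of Asynchronous Multi-Agent Learning with I.I.D. Losses and Finite-State Adversarial Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider asynchronous online learning with proximity constraints in the protocol of Bedi, Koppel, and Rajawat, where an adversary shows each agent one of its recent losses per slot. Their $\mathcal O(\sqrt T)$ guarantee charges only the losses that are shown. We determine how far it can be extended to the true regret, which charges all losses. We assume convex Lipschitz losses that are i.i.d. over time and strictly feasible constraints. The delays are chosen causally, with knowledge of the data, subject to any known finite-state rule. For a fixed network and dimension, the minimax true regret is $\Theta(T^{1-1/(r+2)})$, where $r\in\{0,1,\dots,\infty\}$ is a depth computed from the rule. The only possible rates are therefore $T^{1/2},T^{2/3},T^{3/4},\dots$ and $T$, and all of them occur with delays of at most one slot. The lower bound holds even for centralized algorithms that ignore the constraints. The upper bound is attained with zero network discrepancy by agents that observe time-stamped loss functions and send messages of unrestricted size. Unrestricted bounded delays force linear true regret, while holding a sample for at most $\tau$ extra slots gives $T^{(\tau+1)/(\tau+2)}$. For the latter model we also determine the minimax error of Gaussian field estimation at every node of every network, within a factor of 48.**

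## I. Introduction

A sensor or camera does not always finish processing its measurement within a slot. The usual remedy is to reuse an older measurement and move on. Bedi, Koppel, and Rajawat [1] analyzed this practice for networks in which neighboring actions are tied by convex proximity constraints. Under bounded adversarial delays, their saddle point method has regret $\mathcal O(\sqrt T)$ and network discrepancy $\mathcal O(T^{3/4})$. A variant has regret $\mathcal O(T^{3/4})$ and zero discrepancy.

The regret in [1] is a *delayed* regret: each loss is counted as many times as it is shown. Since one loss is shown per slot, repeating some losses means skipping others. The skipped losses are still suffered, and they may be atypical, because the time needed to extract features depends on the image. This work asks whether the guarantee can be upgraded to the *true* regret, which counts every loss once. We study the most favorable case, in which the losses are i.i.d. over time.

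When every loss eventually arrives, bounded delays leave the $\sqrt T$ rate intact, both for one learner [2], [3] and in networks [4], [5]. Data-dependent delays have been studied for bandits [6] and for asynchronous stochastic gradient descent [7]. Unequal worker speeds reweight the objective, which can be undone by rescaling [8]. Feedback is lost in capacity-constrained learning [9], but there the learner decides what to discard.

The closest statistical work is [10], which gives minimax rates when a prescribed fraction of a sample may be missing not at random. Causal erasing adversaries appear in coding [11] and property testing [12], and automata are an established model of packet loss in control [13]. To our knowledge, no earlier result determines how a temporal rule on the delays sets the learning rate. Our answer resembles the classification of finite partial monitoring games [14], but it has infinitely many exponents.

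The contributions are as follows. The first three concern i.i.d. convex Lipschitz losses and strictly feasible constraints.

- We attach a *depth* $r$ to every finite-state delay rule. For a fixed network and dimension, the minimax true regret is $\Theta(T^{1-1/(r+2)})$ (Theorems 1 and 2). The delay model of [1] has infinite depth, so its guarantee cannot be upgraded by any algorithm.
- For sample-and-hold delays bounded by $\tau$, the rate is $T^{(\tau+1)/(\tau+2)}$, with leading constants independent of $\tau$ (Theorem 3). On a fixed network, sublinear true regret is possible if and only if $\tau=o(\log T)$.
- We give an instance on which every algorithm with sublinear delayed regret has linear true regret, although true regret $\mathcal O(T^{2/3})$ is achievable (Proposition 2).
- For the scalar Gaussian field of [1] under sample-and-hold delays, we find the minimax error at each node for all graphs, tolerances, and delay bounds (Theorem 4).

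Three ideas are borrowed. Erasing data so that two laws look alike is used in [10], [12]. Trusting the stratum of an instrument that has the fewest missing values goes back to Manski [15]. The passage from testing to risk is the method of Le Cam and Assouad [16]. The new ingredients are the depth, the two combinatorial arguments that match it, and a way to bias a sample whose fate is decided only later.

Sec. II formulates the problem and Sec. III develops the algorithm. Sec. IV states the regret bounds, Sec. V treats field estimation, and Sec. VI concludes. The longer proofs are in the appendices.

*Notations:* Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the supremum norm of a function. We write $[a]_+=\max\{a,0\}$ and $\omega_{<s}=(\omega_1,\dots,\omega_{s-1})$. The letter $C$ denotes absolute constants.

## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $N$ agents. Actions lie in a compact convex set $\mathcal X\subset\mathbb R^p$ of diameter $D>0$, and the feasible set is
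$$\mathcal K=\{\mathbf x\in\mathcal X^N: h_{ij}(\mathbf x_i,\mathbf x_j)\le\gamma_{ij}\text{ for all }(i,j)\in\mathcal E\}.$$
Slot $t$ proceeds as follows.

1. Each agent $i$ plays $\mathbf x_{i,t}\in\mathcal X$.
2. The losses $f_{i,t}:\mathcal X\to\mathbb R$ are drawn.
3. A *scheduler*, who knows everything so far, picks delays $\tau_i(t)\in\{0,\dots,\tau\}$. Agent $i$ is shown $\tau_i(t)$ and the function $f_{i,t-\tau_i(t)}$.
4. Neighbors exchange messages.

For $s\le0$ we set $f_{i,s}=0$ and $\mathbf x_{i,s}=\mathbf x_{i,1}$. The delayed regret and the network discrepancy of [1] are
$$\mathbf{Reg}_T=\sum_{t=1}^T\sum_{i}f_{i,t-\tau_i(t)}(\mathbf x_{i,t-\tau_i(t)})-\min_{\mathbf x\in\mathcal K}\sum_{t=1}^T\sum_i f_{i,t-\tau_i(t)}(\mathbf x_i),\tag{1}$$
$$\mathrm{ND}_T=\sum_{(i,j)\in\mathcal E}\Big[\sum_{t=1}^T\big(h_{ij}(\mathbf x_{i,t-\tau_i(t)},\mathbf x_{j,t-\tau_j(t)})-\gamma_{ij}\big)\Big]_+.\tag{2}$$
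For i.i.d. losses let $F_i=\mathbb E f_{i,t}$ and $F(\mathbf x)=\sum_iF_i(\mathbf x_i)$. The *true regret* is
$$\mathbf R_T=\mathbb E\sum_{t=1}^T\sum_i f_{i,t}(\mathbf x_{i,t})-T\min_{\mathcal K}F=\mathbb E\sum_{t=1}^T\Big(F(\mathbf x_t)-\min_{\mathcal K}F\Big).\tag{3}$$
A lower bound on (3) also bounds the expected regret against the best feasible action in hindsight.

Slot $s$ is *hidden* from agent $i$ if $f_{i,s}$ is never shown, that is, if $\tau_i(s+k)\ne k$ for $k=0,\dots,\tau$. Accordingly, we call $(\omega_0,\dots,\omega_\tau)$ a *hiding word* if $\omega_k\neq k$ for every $k$.

A *delay rule* is a finite directed multigraph with a start state and edge labels in $\{0,\dots,\tau\}$. Every state is reachable and has an outgoing edge, and the edges leaving a state have distinct labels. The *admissible* delay sequences are the label sequences of walks from the start state. We write $v_s$ for the state at the beginning of slot $s$. It is determined by the earlier delays.

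An *excursion at $v$* is a closed walk from $v$, of length at least $\tau+1$, whose first $\tau+1$ labels form a hiding word. Let $W_0$ be the set of all states, and peel it by
$$W_{k+1}=\{v\in W_k:\text{ some excursion at }v\text{ stays inside }W_k\}.\tag{4}$$
The *depth* of the rule is
$$r=\sup\{k\ge0: W_k\text{ contains a directed cycle}\}\in\{0,1,\dots,\infty\},\tag{5}$$
where loops count as cycles. If there are $q$ states, the sets stabilize within $q$ steps. Each step is a reachability computation, so $r$ is computable in time polynomial in $q$ and $\tau$.

**Example (Delay Rules and Their Depths).**

(a) *Constant delay.* There is no excursion, so $r=0$.

(b) *Sample-and-hold, denoted $\mathsf{Hold}(m)$, with $m\le\tau$.* The agent either receives the current loss or *stalls* and reuses the last one it received. It stalls at most $m$ times in a row. This models the cameras of [1], which reuse an earlier direction vector when the new one is not ready. The states are $0,\dots,m$, starting at $0$. From state $k$, label $0$ leads to $0$, and label $k+1$ leads to $k+1$ if $k<m$. A slot is hidden exactly when the agent stalls in it. Here $W_k=\{0,\dots,m-k\}$, so $r=m$.

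(c) *Jitter.* Delays lie in $\{0,1\}$, with at most $m$ consecutive ones. With states counting these ones, again $W_k=\{0,\dots,m-k\}$ and $r=m$.

(d) *Rare stalls.* At most one stall occurs in any $n\ge2$ consecutive slots. Only the state that permits a stall survives in $W_1$, and $W_2$ is empty. So $r=1$, however large $n$ is.

(e) *Unrestricted delays with $\tau\geq1$, as in [1].* There is one state, and $(1,0,\dots,0)$ is an excursion. So $r=\infty$.

## III. Algorithm Development

The scheduler sees a loss before deciding whether to hide it, but the state $v_s$ is fixed before that loss is drawn. The losses drawn in a given state are therefore a fair sample. Bias arises only from those that are then hidden, and the agent can count them.

Consider agent $i$, whose rule has $q$ states, and its first $n$ slots. Let $n_v$ be the number of these slots with $v_s=v$, and let $m_v$ be the number of hidden ones among them. The agent selects a visited state $\hat v$ minimizing
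$$I_v=\frac{m_v}{n_v}+\sqrt{\frac q{n_v}}.\tag{6}$$
It estimates $F_i$, up to an additive constant, by the convex function
$$\hat G_i=\frac1{n_{\hat v}}\sum_{\substack{s\le n:\ v_s=\hat v\\ s\text{ not hidden}}}\big(f_{i,s}-f_{i,s}(\mathbf x_i^\circ)\big).\tag{7}$$
Here $\mathbf x^\circ$ is the strictly feasible point of Assumption 2 below. The estimate is available at the end of slot $n+\tau$. The next statement, proved in Appendix A, shows that the scheduler cannot spoil every state.

**Proposition 1** *Consider a rule with $q$ states and depth $r$. Let $A=5q^2(\tau+1)$, or $A=8$ if the rule is $\mathsf{Hold}(r)$. If $\Delta:=An^{-1/(r+2)}\le1$, then $\min_vI_v\le\Delta$ for every admissible delay sequence.*

Algorithm 1 recomputes the estimates on a doubling schedule. It shrinks each solution slightly toward $\mathbf x^\circ$, which pays in advance for the discrepancy caused by the next change of action. The constants $L_h$ and $\zeta$ are defined in Sec. IV.

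> **Algorithm 1** State-Stratified Learning
>
> **Require:** $\Lambda=\tau+\operatorname{diam}(\mathcal G)+1$, $\ t_k=2^k\Lambda$, $\ \beta_k=\min\{1,\,2\tau L_hD/(\zeta t_k)\}$
>
> Play $\mathbf x^\circ$ in slots $1,\dots,2\Lambda$.
>
> **for** $k=0,1,2,\dots$, each agent $i$ in parallel, **do**
>
> 1. At the end of slot $t_k+\tau$, compute (7) with $n=t_k$ and flood it through the network.
> 2. By the end of slot $2t_k$, compute the least-norm minimizer $\hat{\mathbf x}^k$ of $\sum_j\hat G_j(\mathbf x_j)$ over $\mathcal K$.
> 3. In *epoch $k$*, the slots $2t_k<t\le4t_k$, play $(1-\beta_k)\hat{\mathbf x}_i^k+\beta_k\mathbf x_i^\circ$.
>
> **end for**

The algorithm does not need $T$. It serves to show that the lower bound is attained, and we have not tried to limit its message sizes or computation.

## IV. Regret Bounds

We work under the following conditions.

**Assumption 1** *Each $f_{i,t}$ is convex and $L$-Lipschitz, with integrable values. Each $h_{ij}$ is jointly convex and $L_h$-Lipschitz in each argument.*

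**Assumption 2** *A known point $\mathbf x^\circ\in\mathcal X^N$ satisfies $h_{ij}(\mathbf x_i^\circ,\mathbf x_j^\circ)\le\gamma_{ij}-\zeta$ on every edge, where $\zeta>0$.*

**Assumption 3** *The vector $(f_{1,t},\dots,f_{N,t})$ has a fixed unknown law. It is independent of all earlier losses and delays and of the actions up to slot $t$.*

**Assumption 4 (Delay model)** *The delays of agent $i$ are admissible for a known rule with $q_i$ states and depth $r_i$.*

Assumption 2 holds for the distance constraints of [1] whenever the tolerances are positive. Assumption 3 allows arbitrary dependence across agents. An *environment* is a law for the losses together with a possibly randomized scheduler. Let $\mathbf R_T^*$ be the infimum over algorithms of the supremum of $\mathbf R_T$ over environments. The infimum includes randomized algorithms that pool all observations instantly and ignore the constraints. Put
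$$\rho=\min\Big\{\frac D2,\frac{\zeta}{2L_h}\Big\},\qquad a_i=1-\frac1{r_i+2},$$
with $a_i=1$ when $r_i=\infty$.

**Remark 1** Without Assumption 3 the question is degenerate. If any excursion exists, the scheduler can repeat it and the adversary can place all nonzero losses in hidden slots, which forces linear regret in hindsight. At the other extreme, if skipped losses are also delivered within a bounded time, then [3] gives a centralized learner regret $\mathcal O(\sqrt T)$.

The lower bound reduces to a question about delays alone. Let $\pi$ be a law on admissible sequences $\omega=(\omega_1,\dots,\omega_{T+\tau})$. Let $H_s$ indicate that slot $s$ is hidden, and set
$$\pi_s=\pi(H_s=1\mid\omega_{<s}).$$
We say that $\pi$ has *lag* $\kappa$ if each $H_s$ is almost surely a function of $\omega_1,\dots,\omega_{s+\kappa}$. Every law has lag $\tau$. Given $\alpha\in(0,1]$, slot $s$ is *exposed* if $\pi_s<\alpha$. We call $\pi$ an *$\alpha$-cover* if the expected number of exposed slots $s\le T$ is at most $\alpha^{-2}$.

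**Lemma 1** *Under Assumptions 1–4, if the rule of each agent $i$ admits an $\alpha_i$-cover with lag $\kappa_i$, then*
$$\mathbf R_T^*\ge\frac{L\rho T}{12}\sum_{i}\frac{\alpha_i}{\kappa_i+1}.\tag{8}$$

Lemma 1 is proved in Appendix B. In Appendix C we build a cover by nesting excursions $r$ levels deep, which gives the main lower bound.

**Theorem 1** *Under Assumptions 1–4, for every network and every $T\ge1$,*
$$\mathbf R_T^*\ge\frac{L\rho}{96(\tau+1)}\sum_i\frac{T^{a_i}}{\tau+q_i}.\tag{9}$$

The matching upper bound is proved in Appendix D.

**Theorem 2** *Under Assumptions 1–4, Algorithm 1 plays a point of $\mathcal K$ in every slot and has $\mathrm{ND}_T=0$ for every $T$. With $A_i$ the constant of Proposition 1 for agent $i$,*
$$\mathbf R_T\le C\sqrt p\,LD\sum_iA_iT^{a_i}+\Gamma_T,\qquad \Gamma_T=NLD\Big(2\Lambda+\frac{4\tau L_hD}{\zeta}\log_2T\Big).\tag{10}$$

With everything except $T$ fixed, the two theorems give
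$$\mathbf R_T^*=\Theta\big(T^{1-1/(r+2)}\big),\qquad r=\max_ir_i.$$
Neither decentralization nor zero discrepancy affects this order. By examples (c) and (e), every value of $r$ occurs with $\tau=1$. By example (d), the freedom to drop one frame in a million already raises the exponent from $1/2$ to $2/3$.

For the delay model of [1], the cover is very simple.

**Corollary 1** *Under Assumptions 1–3 with unrestricted delays and $\tau\ge1$, we have $\mathbf R_T^*\ge NL\rho T/96$.*

*Proof:* Let the $\omega_s$ be independent and uniform on $\{0,1\}$. Slot $s$ is hidden exactly when $(\omega_s,\omega_{s+1})=(1,0)$, so $\pi_s=1/4$. This is a $1/4$-cover with lag $1$, and Lemma 1 applies. ■

In this instance the agents have no sign that anything is wrong. The proof of Lemma 1 shows that the delays and the shown data look like independent fair coin flips.

### A. Sample-and-hold delays

For sample-and-hold rules, the leading constants do not depend on the delay bounds.

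**Theorem 3** *Under Assumptions 1–3, if agent $i$ follows $\mathsf{Hold}(r_i)$, then for every $T\geq1$,*
$$\frac{L\rho}{12}\sum_iT^{\frac{r_i+1}{r_i+2}}\le\mathbf R_T^*\le C\sqrt p\,LD\sum_iT^{\frac{r_i+1}{r_i+2}}+\Gamma_T.\tag{11}$$
*In particular, suppose that all $r_i$ equal $\tau=\tau(T)$ and the other parameters are fixed. Then $\mathbf R_T^*=o(T)$ if and only if $\tau=o(\log T)$.*

*Proof:* Let agent $i$ stall with probability $\alpha_i=T^{-1/(r_i+2)}$ whenever its rule permits. This law has lag $0$. A slot is exposed only if it follows $r_i$ consecutive stalls, so the expected number of exposed slots is at most $T\alpha_i^{r_i}=\alpha_i^{-2}$. Lemma 1 gives the lower bound, and Theorem 2 with $A_i=8$ gives the upper bound. Finally, $T^{-1/(\tau+2)}\to0$ exactly when $\tau=o(\log T)$, and in that case $\Gamma_T=o(T)$. ■

### B. Delayed regret and true regret are incompatible

Even when sublinear true regret is possible, it cannot in general be combined with the guarantee of [1].

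**Proposition 2** *Let $\mathcal X=[-1,1]$, $h_{ij}(x,y)=(x-y)^2/2$, and $\gamma_{ij}>0$, and let all agents follow $\mathsf{Hold}(1)$. There is an environment with i.i.d. linear losses in which every algorithm satisfies, for all even $T$,*
$$\mathbb E\,\mathbf{Reg}_T+10\,\mathbf R_T\ge\frac{2NT}{25}.\tag{12}$$

*Proof:* All agents have the loss $\xi_tx$, where $\xi_t=1$ with probability $2/5$ and $\xi_t=-1$ otherwise. They stall exactly when $t$ is even and $\xi_t=-1$. Let $s(t)$ be the index shown in slot $t$. Then $\mathbb E\xi_{s(t)}$ equals $-1/5$ for odd $t$ and $2/5-3/25=7/25$ for even $t$. Hence $\mathbb E\sum_t\xi_{s(t)}=T/25$.

Compare with the feasible point $(-1,\dots,-1)$. Since each index is shown at most twice,
$$\mathbf{Reg}_T\ge\sum_{i,t}\xi_{s(t)}(x_{i,s(t)}+1)\ge2N\sum_t\xi_{s(t)}-2\sum_{i,t}(1-x_{i,t}).$$
As $F_i(x)=-x/5$, the last sum has expectation $5\mathbf R_T$. ■

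Thus any method with the delayed regret bounds of [1] has true regret at least $NT/125-o(T)$ on this instance. Algorithm 1 has true regret $\mathcal O(T^{2/3})$ here, and consequently linear delayed regret.

## V. Application to Correlated Random Field Estimation

In [1], proximity constraints are motivated by the help that sensors can give their neighbors. We now quantify this help under data-dependent stalls.

Sensor $j$ draws $\theta_{j,t}\sim\mathcal N(\mu_j,1)$, independently of the other sensors and of the past. The observations are shown by a scheduler obeying $\mathsf{Hold}(r_j)$. The unknown field $\boldsymbol\mu\in[-1,1]^N$ satisfies $(\mu_i-\mu_j)^2/2\le\gamma_{ij}$ on every edge.

Let $d(i,j)$ be the shortest-path distance with edge lengths $\sqrt{2\gamma_{ij}}$. Let $b_j=\lfloor T/(r_j+1)\rfloor$, and define
$$\psi_i=\max\Big\{\psi\in[0,1]:\ \sum_jb_j\,[\psi-d(i,j)]_+^{\,r_j+2}\le1\Big\}.\tag{13}$$

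**Theorem 4** *In this model, for every network, node $i$, and $T\geq1$,*
$$\frac{\psi_i}4\le\inf_{\hat\mu_i}\ \sup_{\boldsymbol\mu,\ \mathrm{scheduler}}\mathbb E|\hat\mu_i-\mu_i|\le12\,\psi_i,\tag{14}$$
*where $\hat\mu_i$ may use everything shown to all sensors in $T$ slots.*

The proof is in Appendix E. The upper bound is attained by a weighted median that uses only sensors within distance $\psi_i$. A sample that sensor $j$ receives after $k$ consecutive stalls has weight $[\psi_i-d(i,j)]_+^{\,r_j+1-k}$. The weight grows exponentially with $k$, because the scheduler is running out of freedom to withhold samples.

Three cases of (13) are instructive.

- On a fixed network with positive tolerances, $\psi_i$ is eventually of order $T^{-1/(r_i+2)}$. For the delay bound $10$ used in the experiments of [1], this worst-case rate is $T^{-1/12}$.
- On a square grid with common $r$ and $\gamma$, and for $T>r$, the sum in (13) is of order $T\psi^{r+4}/\gamma$ when $\sqrt\gamma\le\psi\le\min\{1,\sqrt{N\gamma}\}$. In that range, cooperation gives error of order $(\gamma/T)^{1/(r+4)}$, with constants depending on $r$.
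- A single sensor $j$ that never stalls guarantees $\psi_i\le d(i,j)+T^{-1/2}$ at every node.

## VI. Conclusion

We determined how far the guarantee of [1] extends from the shown losses to all losses. For i.i.d. convex Lipschitz losses and strictly feasible constraints, the exponent of the minimax true regret is set by one integer, the depth of the delay rule. A bound on the delays alone does not permit learning, and under sample-and-hold operation that bound enters the exponent. Our bounds leave gaps in the dependence on the dimension, on the feasibility margin, and, for general rules, on $q$ and $\tau$. We also do not know whether a first-order method with short messages attains the same rates.

## Appendix A: Proof of Proposition 1

Since $\Delta\le1$, the depth is finite. Suppose that $I_v>\Delta$ for every visited state. Then every state satisfies
$$n_v<\max\{2m_v/\Delta,\ 4q/\Delta^2\}.\tag{15}$$

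*General rules:* Let $B_k=1+\#\{s\le n:v_s\notin W_k\}$. Then $B_0=1$ and $B_k$ is nondecreasing in $k$.

Take $v\in W_j\setminus W_{j+1}$. List its $m_v$ hidden visits in order, and select the first and every $(\tau+1)$-th one after it. Consecutive selected slots are at least $\tau+1$ apart, so the walk between them is an excursion at $v$. By (4), it leaves $W_j$. These excursions occupy disjoint time intervals, so
$$\lceil m_v/(\tau+1)\rceil-1\le B_j-1.$$
Hence $m_v\le(\tau+1)B_k$ for every $v\notin W_{k+1}$. Summing (15) over these states gives
$$B_{k+1}\le1+q\max\{2(\tau+1)B_k/\Delta,\ 4q/\Delta^2\}.$$
By induction, $B_k\le A^k\Delta^{-(k+1)}$.

The set $W_{r+1}$ has no cycle, so any $q+1$ consecutive slots include a state outside it. Therefore
$$n<(q+1)B_{r+1}\le(A/\Delta)^{r+2}=n,$$
a contradiction.

*The rule $\mathsf{Hold}(r)$:* Here $q=r+1$, $n_0\ge n/q$, and $m_r=0$. Also $n_{k+1}\ge m_k-1$ for $k<r$. Let $n^*=4q/\Delta^2$. If $n_k\ge n^*$, then (15) gives $m_k>\Delta n_k/2\ge2$. This forces $k<r$ and $n_{k+1}\ge\Delta n_k/4$. With $\Delta=8n^{-1/(r+2)}$ we have
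$$(\Delta/4)^r\,\frac nq=\frac{2^{r+6}}{q\Delta^2}\ge n^*.$$
By induction, $n_k\ge(\Delta/4)^kn/q\ge n^*$ for $k=0,\dots,r$. For $k=r$ this is a contradiction. ■

## Appendix B: Proof of Lemma 1

We first construct two environments for one agent, then bound the divergence between the observations, and finally combine the agents.

*Planting a bias:* Fix an agent and drop its index. Let $\epsilon=\alpha/(3(\kappa+1))$ and $\sigma\in\{-1,1\}$. We define a joint law of $\omega$ and of signs $\xi_1,\dots,\xi_T$.

Draw $\omega\sim\pi$. Once the law of $(\omega,\xi_{<s})$ is defined, set
$$\tilde\pi_s=\Pr(H_s=1\mid\omega_{<s},\xi_{<s}),\qquad \nu_s=\begin{cases}\epsilon&\text{if }s\text{ is exposed},\\ \epsilon H_s/\tilde\pi_s&\text{otherwise}.\end{cases}\tag{16}$$
Then draw $\xi_s\in\{-1,1\}$ with conditional mean $\sigma\nu_s$ given $(\omega,\xi_{<s})$.

To see that this is well defined, we show by induction that $\epsilon/\tilde\pi_s<1/(\kappa+1)$ whenever $s$ is not exposed. By Bayes' rule,
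$$\Pr(\omega\mid\omega_{<s},\xi_{<s})\ \propto\ \pi(\omega\mid\omega_{<s})\prod_{u<s}(1+\sigma\xi_u\nu_u).$$
With $(\omega_{<s},\xi_{<s})$ fixed, the $u$-th factor depends on $\omega$ only through $H_u$. It is therefore constant for $u<s-\kappa$. Each of the at most $\kappa$ other factors is either constant or takes two values, $1$ and $1+c$, where $|c|<1/(\kappa+1)$ by the induction hypothesis.

The minimum of the product is thus at least $(\kappa/(\kappa+1))^\kappa\ge1/e$ times its maximum, with $0^0=1$. It follows that $\tilde\pi_s\ge\pi_s/e$. If $s$ is not exposed, then
$$\epsilon/\tilde\pi_s\le e\epsilon/\alpha<1/(\kappa+1),$$
which completes the induction.

*The law is causal:* Whether $s$ is exposed depends only on $\omega_{<s}$. So (16) gives
$$\mathbb E[\xi_s\mid\omega_{<s},\xi_{<s}]=\sigma\epsilon.$$
By the chain rule, the law of $(\xi_1,\omega_1,\dots,\xi_T,\omega_T)$ can be generated slot by slot. First draw $\xi_s$ with mean $\sigma\epsilon$, independently of the past. Then draw $\omega_s$ from its conditional law given $(\omega_{<s},\xi_1,\dots,\xi_s)$. The signs are therefore i.i.d., and the second step defines a legitimate scheduler.

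*The observations reveal little:* If the loss in slot $s$ is a function of $\xi_s$, then everything the agent is shown is a function of
$$O=\big(\omega,\ (\xi_s)_{s\le T:\,H_s=0}\big).$$
The law of $\omega$ does not depend on $\sigma$. If $H_s=0$, the mean of $\xi_s$ given $(\omega,\xi_{<s})$ is $\sigma\epsilon$ when $s$ is exposed and $0$ otherwise. This mean depends on $\omega$ alone, so the shown signs are independent given $\omega$.

Since $\epsilon\le\alpha/3\le1/3$, the Kullback–Leibler divergence between the two laws of $O$ is at most
$$\alpha^{-2}\,\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le\frac{3\epsilon^2}{\alpha^2}\le\frac13.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

*Combining the agents:* Let $\mathbf c_i^{1}=\mathbf x_i^\circ$, and choose $\mathbf c_i^{-1}\in\mathcal X$ at distance $\rho$ from it. This is possible because $\rho\le D/2$. Since $2L_h\rho\le\zeta$, every vector $(\mathbf c_i^{\sigma_i})_i$ lies in $\mathcal K$.

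Draw independent uniform signs $\sigma_i$, run the construction independently for each agent, and set
$$f_{i,t}(\mathbf x)=L\|\mathbf x-\mathbf c_i^{\xi_{i,t}}\|.$$
Then
$$F_i(\mathbf x)=\frac{L(1-\epsilon_i)}2\big(\|\mathbf x-\mathbf c_i^{1}\|+\|\mathbf x-\mathbf c_i^{-1}\|\big)+L\epsilon_i\|\mathbf x-\mathbf c_i^{\sigma_i}\|.$$
By the triangle inequality, every $\mathbf x\in\mathcal X^N$, feasible or not, satisfies
$$F(\mathbf x)-\min_{\mathcal K}F\ge L\sum_i\epsilon_i\|\mathbf x_i-\mathbf c_i^{\sigma_i}\|.$$

The other agents' observations and the algorithm's randomness are independent of $(\sigma_i,O_i)$. Hence the laws $P_1$ and $P_{-1}$ of $\mathbf x_{i,t}$ given $\sigma_i$ are within total variation $1/2$, and
$$\mathbb E\|\mathbf x_{i,t}-\mathbf c_i^{\sigma_i}\|\ge\frac\rho2\int\min\{dP_1,dP_{-1}\}\ge\frac\rho4.$$
Summing over $i$ and $t$ gives (8) on average over the signs, and hence for some choice of them. ■

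## Appendix C: Proof of Theorem 1

Fix a rule with $q$ states and depth $r$. Put
$$\ell=\tau+q,\qquad\delta=\frac{T^{-1/(r+2)}}{2\ell}.$$
We construct a $(\delta/4)$-cover. Lemma 1 with $\kappa=\tau$ then gives (9).

*Construction for finite $r$:* For each $k<r$ and $v\in W_{k+1}$, fix an excursion $E_{k,v}$ at $v$ inside $W_k$. By following the hiding word with a shortest return path, we may assume that it has at most $\ell$ edges. Fix also a cycle in $W_r$.

The walk first goes deterministically to the cycle, in fewer than $q$ slots. From then on it keeps a stack of unfinished excursions. Let $J_s$ be the height of the stack at the beginning of slot $s$, and let the $Z_s$ be independent Bernoulli($\delta$) variables. Slot $s$ has two steps.

1. If $Z_s=1$ and $J_s<r$, push $E_{r-J_s-1,\,v_s}$.
2. Traverse the next edge of the top excursion, or of the cycle if the stack is empty. Pop the excursion if this was its last edge.

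Each excursion returns to the state where it began, so the interrupted walk can be resumed. Inductively $v_s\in W_{r-J_s}$, so every push is well defined. Let $\pi$ be the law of the labels.

*The stack is rarely full:* Let $T_j$ be the expected number of slots $s\le T$, after the initial path, with $J_s=j$. For $j<r$, the expected number of excursions pushed to height $j+1$ by slot $T$ is $\delta T_j$. Every slot with $J_s=j+1$ and $Z_s=0$ uses up one edge of such an excursion. Hence
$$(1-\delta)T_{j+1}\le\ell\delta T_j.$$
Since $\delta\le1/2$ and $T_0\le T$,
$$T_r\le(2\ell\delta)^rT=T^{2/(r+2)}.\tag{17}$$

*Few slots are exposed:* After the initial path, slot $s$ is hidden if $J_s<r$, $Z_s=1$, and $Z_{s+1}=\dots=Z_{s+\tau}=0$. These variables $Z$ are independent of $(\omega_{<s},J_s)$, and $(1-\delta)^\tau\ge1/2$. Therefore
$$\pi_s\ge\frac\delta2\Pr(J_s<r\mid\omega_{<s}).$$
So $\pi_s<\delta/4$ requires $\Pr(J_s=r\mid\omega_{<s})>1/2$. By Markov's inequality, this has probability at most $2\Pr(J_s=r)$. By (17), the expected number of exposed slots is at most
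$$q+2T^{2/(r+2)}\le64\ell^2T^{2/(r+2)}=(\delta/4)^{-2}.$$

*Infinite depth:* The sets $W_k$ stabilize at a set that contains a cycle and in which every state has an excursion. Use these excursions, with no limit on the stack and $\delta=1/(2\ell)$. Then $\pi_s\ge\delta/2$ after the initial path, so at most $q\le(\delta/4)^{-2}$ slots are exposed. ■

## Appendix D: Proof of Theorem 2

We use the following standard fact. Let $Y_1,Y_2,\dots$ be i.i.d. $L$-Lipschitz random functions on $\mathcal X$ that vanish at a common point. Let $\mathrm{err}_k=\|k^{-1}\sum_{u\le k}Y_u-\mathbb EY_1\|_\infty$. Then
$$\mathbb E\sup_{k\ge k_0}\mathrm{err}_k^2\le4\,\mathbb E\,\mathrm{err}_{k_0}^2\le CpL^2D^2/k_0.\tag{18}$$
The first inequality is Doob's inequality for the reverse submartingale $\mathrm{err}_k$. The second follows from the tail form of Dudley's inequality [17, Thm. 8.1.6]. Indeed, the centered average has sub-Gaussian increments of scale $L\|\mathbf x-\mathbf y\|/\sqrt{k_0}$, and $\mathcal X$ is covered by $(3D/u)^p$ balls of radius $u\le D$.

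*Estimation error:* Fix agent $i$ and $n$. Put $G_i=F_i-F_i(\mathbf x_i^\circ)$ and $\Delta=A_in^{-1/(r_i+2)}$. We claim that
$$\mathbb E\|\hat G_i-G_i\|_\infty\le C\sqrt p\,LD\Delta.\tag{19}$$
The left side is at most $2LD$, so we may assume $\Delta\le1$.

For each state $v$, list the functions $f_{i,s}-f_{i,s}(\mathbf x_i^\circ)$ with $s\le n$ and $v_s=v$, whether hidden or not. Continue the list with independent copies. Whether slot $s$ enters the list is decided before $f_{i,s}$ is drawn, so each list is i.i.d. by Assumption 3. Let $\mathrm{err}_{v,k}$ denote its errors.

By Proposition 1, the selected state satisfies $m_{\hat v}/n_{\hat v}\le\Delta$ and $n_{\hat v}\ge k_0:=\lceil q_i/\Delta^2\rceil$. Each hidden function is bounded by $LD$, so
$$\|\hat G_i-G_i\|_\infty\le LD\Delta+\Big(\sum_v\sup_{k\ge k_0}\mathrm{err}_{v,k}^2\Big)^{1/2}.$$
Now (18) and Jensen's inequality give (19).

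*Regret:* The first $2\Lambda$ slots cost at most $2\Lambda NLD$. A slot of epoch $k$ costs at most
$$2\sum_i\|\hat G_i-G_i\|_\infty+\beta_kNLD.$$
Epoch $k$ has $2t_k$ slots, and at most $\log_2T$ epochs begin by slot $T$. The terms containing $\beta_k$, together with the initial slots, therefore total at most $\Gamma_T$. By (19), the remaining terms have expectation at most
$$C\sqrt p\,LD\sum_iA_i\sum_{k:\,2t_k<T}t_k^{a_i}.$$
The inner sum is at most $CT^{a_i}$ because $a_i\ge1/2$. This proves (10).

*Discrepancy:* By convexity, the point played in epoch $k$ has slack at least $\beta_k\zeta$ on every edge. In particular, it is feasible. Fix an edge and consider the summands of (2).

After the first $\tau$ slots of epoch $k$, both delayed indices lie in that epoch, so the summand is at most $-\beta_k\zeta$. There are at least $t_k$ such slots. In the initial $2\Lambda$ slots, the summand is at most $-\zeta$.

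It remains to treat the first $\tau$ slots of epoch $k$. If $\beta_k=1$, then only $\mathbf x^\circ$ has been played so far, and these summands are negative. If $\beta_k<1$, each of them is at most $L_hD$, since changing one argument of $h_{ij}$ gives a feasible pair. The sequence $\beta_k$ is nonincreasing, so the negative summands identified in the preceding period total at most
$$-(t_k/2)\beta_k\zeta=-\tau L_hD.$$
Every partial sum is therefore nonpositive, and $\mathrm{ND}_T=0$. ■

## Appendix E: Proof of Theorem 4

Write $\psi=\psi_i$ and $u_j=[\psi-d(i,j)]_+$. Then $\sum_jb_ju_j^{r_j+2}\le1$, with equality if $\psi<1$. Let $\Phi$ be the standard normal distribution function.

*Lower bound:* The two fields $\mu_j^\sigma=\sigma u_j/2$, $\sigma=\pm1$, satisfy the constraints and differ by $\psi$ at node $i$. Let $\phi_j^\sigma$ be the density of $\mathcal N(\mu_j^\sigma,1)$. Whenever sensor $j$ may stall, the scheduler for field $\sigma$ shows the current sample $\theta$ with probability
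$$\min\{1,\ \phi_j^{-\sigma}(\theta)/\phi_j^\sigma(\theta)\}.$$
In such a slot, the shown sample has sub-density $\min\{\phi_j^1,\phi_j^{-1}\}$ under both fields. The stall probability is $2\Phi(u_j/2)-1\le u_j/2$.

Only slots in state $r_j$ distinguish the fields, and each contributes divergence $u_j^2/2$. A given slot is in that state with probability at most $(u_j/2)^{r_j}$, and only if its index exceeds $r_j$. There are at most $(r_j+1)b_j$ such indices. By the chain rule, the total divergence is at most
$$\frac12\sum_j(r_j+1)2^{-r_j}b_ju_j^{r_j+2}\le\frac12.$$
The total variation distance is thus at most $1/2$. As in Appendix B, the average of the two risks is at least $\psi/4$.

*Upper bound:* If $\psi=1$, the estimate $0$ suffices, so assume $\psi<1$. Sensor $j$ receives at least $b_j$ fresh samples by slot $T$. Give each slot $t$ up to and including its $b_j$-th fresh sample the weight
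$$w_{j,t}=u_j^{\,r_j+1-k},$$
where $k$ is the state at the beginning of the slot. Give later slots weight $0$. Each weight is determined before $\theta_{j,t}$ is drawn. Let $\hat\mu_i$ be a weighted median of the samples that are not hidden, clipped to $[-1,1]$.

Let $S=\sum_{j,t}w_{j,t}$, including hidden slots. The weights have three properties.

1. Every weight is at most $\psi$, so $\sum w_{j,t}^2\le\psi S$.
2. Sensor $j$ is in state $0$ in $b_j$ of its weighted slots, so $S\ge\sum_jb_ju_j^{r_j+1}\ge1/\psi$.
3. The weight of a hidden slot is $u_j$ times the weight of the next slot, so the hidden weight totals at most $\psi S$.

Fix $\eta\ge0$, and put $z=3\psi(1+\eta)$ and $y=\mu_i+\psi+z$. If $z>2$, the event $\hat\mu_i>y$ is empty, so let $z\le2$. Set $\chi_{j,t}=1$ if $\theta_{j,t}>y$, and $\chi_{j,t}=-1$ otherwise. A sensor with $u_j>0$ has $\mu_j\le\mu_i+\psi$. The conditional mean of its $\chi_{j,t}$ given the past is therefore at most $1-2\Phi(z)\le-z/3$. Applying Hoeffding's lemma slot by slot gives
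$$\mathbb E\exp\Big(\eta\sum_{j,t}w_{j,t}\big(\chi_{j,t}+z/3\big)-\frac{\eta^2}2\sum_{j,t}w_{j,t}^2\Big)\le1.\tag{20}$$

If $\hat\mu_i>y$, then at least half of the shown weight lies above $y$. Property 3 then gives $\sum w_{j,t}\chi_{j,t}\ge-\psi S$. By properties 1 and 2, the exponent in (20) is at least
$$\eta(z/3-\psi)S-\eta^2\psi S/2=\eta^2\psi S/2\ge\eta^2/2.$$
Markov's inequality yields $\Pr\big(\hat\mu_i-\mu_i>\psi(4+3\eta)\big)\le e^{-\eta^2/2}$. The other tail is symmetric. Integrating both tails,
$$\mathbb E|\hat\mu_i-\mu_i|\le\psi\big(4+6\sqrt{\pi/2}\big)\le12\psi.\qquad■$$
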